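\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}

\newcommand{\1}{\bm 1}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Pmax}{P^{\max}}
\newcommand{\proj}[2]{\operatorname{proj}_{#1}\!\left[#2\right]}

\begin{document}

\title{Power management games with convex prices and lossy storage: global convergence without monotonicity and the limits of fast convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-cluster games in which microgrids buy, but do not sell, power at smooth convex prices with positive slope. Each microgrid operates generators and batteries with separable convex costs, arbitrary linear losses and no ramping limits. Such a game need not be monotone and can have a continuum of equilibria. We show that it can nevertheless always be solved by a distributed method. The equilibrium loads form a complete lattice, and a descending load adjustment converges to the greatest one. The best Nash gap in $k$ rounds is $O(1/k^2)$, with a constant independent of the operating costs and losses. For smooth, strongly convex operating costs, a single-loop projected gradient-tracking algorithm with constant step sizes converges to the same equilibrium, given delayed access to the total purchase. We then determine when convergence can be fast. There is an explicit threshold for the degree of the prices, which depends on the mismatch between the storage losses. Below it, both algorithms converge linearly. Above it, no deterministic gradient-based method approaches the equilibrium set at any uniform rate. Moreover, for every integer degree above it, computing an equilibrium to exponential accuracy is at least as hard as solving simple stochastic games.
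\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibrium seeking over networks has become a standard tool in energy management. A typical instance is a pool of microgrids that plan the next day. Inside a microgrid, generators and batteries share the goal of serving the local demand cheaply, and each device knows only its own cost. The microgrids compete, since all of them buy from a main grid whose price rises with the total load. Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} posed this situation as a multi-cluster game and proposed a projected gradient-tracking method that treats the dispatch and the market in one run. Their analysis, like those in \cite{Meng,Pang,Zhu}, rests on a form of strong monotonicity of the game mapping. In their example this property holds because the price is linear. Supply curves, however, steepen as expensive plants come online, and this steepness is a main reason for installing storage. We therefore ask whether the power management game can still be solved in a distributed way, and how fast, when the price is a general convex function and every battery has its own losses.

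Mathematically, this is an atomic splittable congestion game with private costs. Such games are monotone for polynomial prices of degree at most three with non-negative coefficients, see \cite{Altman} and the recent study \cite{HarksMon}. For steeper prices, equilibria need not be unique \cite{BFHH}, and the closely related network Cournot game passes from polynomial-time solvable to PPAD-hard at a fixed degree \cite{HM}. Positive results for general convex prices need special strategy sets. Uniqueness has been established for parallel links \cite{ORS} and in polymatroid games, see \cite{HTuniq,HarksPoly}. On parallel links, the algorithms of \cite{BL} are exponential in the number of players or links, and best-response dynamics converge for particular cost families \cite{BR}. On polymatroids, an $\varepsilon$-equilibrium can be computed in time proportional to $\varepsilon^{-3}$ \cite{HTcomp}. In these tractable models, a unit of load removed from one resource reappears as one unit on another. Batteries with different losses violate this conservation law. For competing lossy stores, which also sell power, \cite{CFZ} proves uniqueness under linear prices and leaves the general case open. We know of no convergence guarantee that covers both steep prices and unequal losses.

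Our contributions are the following. All of them concern non-negative purchases, smooth convex prices with positive slope, and microgrids described by lossy flow networks with separable convex costs.
\begin{enumerate}
\item For all such prices and losses, the equilibrium loads form a complete lattice. A descending iteration converges to the greatest one and finds an $\varepsilon$-Nash equilibrium in $O(\varepsilon^{-1/2})$ rounds. If the operating costs are smooth and strongly convex, a single-loop projected gradient-tracking algorithm converges as well (Theorem~\ref{thm:global}). No monotonicity, uniqueness or conservation of load is required.
\item Let $d$ be the degree of the prices and $\rho\ge1$ the mismatch of the losses, both defined below. Put
\begin{equation}\label{eq:threshold}
d^*(\rho)=\begin{cases}\infty, & \rho=1,\\ \rho+\frac{1}{\rho-1}, & 1<\rho\le 2,\\ 3, & \rho\ge 2.\end{cases}
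\end{equation}
If $d<d^*(\rho)$, both algorithms converge linearly (Theorem~\ref{thm:linear}).
\item The threshold belongs to the problem and not to our algorithms. If $d>d^*(\rho)$, no deterministic gradient-based method has a uniform rate for the distance to the equilibrium set (Theorem~\ref{thm:norate}). If $d$ is also an integer, an algorithm polynomial in the input size and $\log(1/\varepsilon)$ would solve simple stochastic games in polynomial time (Theorem~\ref{thm:ssg}).
\end{enumerate}

Several ingredients are classical. Responding to a conjectured total load is a device from Cournot theory \cite{SY}, and the sum of the players' marginal costs on a link is used in \cite{BL}. Substitution in flow networks is studied in \cite{GP}, and monotone price adjustment for substitutes in \cite{KC}. Our mismatch is a product of circuit ratios along a cycle, a type of quantity studied in \cite{DHNV}. The reduction from stochastic games to abstract isotone fixed-point problems is due to \cite{EPRY}. Markets with one large and many small participants also appear in the hardness proof of \cite{HM}.

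Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} states the problem. The algorithms are given in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:convergence}. Section~\ref{sec:limits} contains the lower bounds. Section~\ref{sec:application} applies the results to day-ahead power management, and Section~\ref{sec:conclusion} concludes.

\section{Notations}\label{sec:notation}
Inequalities between vectors and the positive part $[\cdot]_+$ are understood entrywise. We write $e_t$ for a unit vector, $\1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\operatorname{proj}_\Omega$ for the Euclidean projection onto $\Omega$.

A map is \emph{isotone} if it preserves the order $\le$. The word \emph{monotone} is reserved for mappings $M$ with $(x-y)^\top(M(x)-M(y))\ge0$. By Tarski's theorem \cite{Tarski}, the fixed points of an isotone map of a compact box into itself form a non-empty complete lattice.

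An \emph{elementary vector} of a subspace is a non-zero vector in it whose support is minimal under inclusion. Every vector $v$ of the subspace is a finite sum of elementary vectors $u$ such that $u_j\neq0$ implies $u_jv_j>0$ \cite{Rock}. We call the summands of such a decomposition the \emph{pieces} of $v$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Game-theoretic problem}
There are $H$ clusters and $T$ time slots. Cluster $h$ consists of a set $\Iset_h$ of $N_h$ agents and chooses a strategy $x^h\in\Omega^h$. The strategy contains the purchases $p^h=(p^h_1,\dots,p^h_T)$ and internal variables such as generator outputs and battery charges. Agent $i$ has the private cost $f_i^h(x^h)$, and $\Phi^h=\sum_{i\in\Iset_h}f_i^h$ is the operating cost of the cluster. With the \emph{load} $P=\sum_hp^h$ and public price functions $c_t$, cluster $h$ solves
\begin{equation}\label{eq:game}
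\min_{x^h\in\Omega^h}F^h(x^h,x^{-h}),\quad F^h=\Phi^h(x^h)+\sum_{t=1}^Tc_t(P_t)p^h_t .
\end{equation}

\begin{assum}\label{as:network}
The set $\Omega^h=\{x: A^hx=b^h,\ \underline x^h\le x\le\overline x^h\}$ is non-empty, the bounds are finite, and the lower bounds $\underline p^h$ of the purchases are non-negative. Every column of $A^h$ has at most one positive and at most one negative entry. The column of a purchase has a single non-zero entry, equal to $1$.
\end{assum}
Thus the rows are power balances, and a column with two entries moves energy from one balance to another with an arbitrary efficiency. A variable whose two bounds coincide is treated as a constant, and its column is deleted.

\begin{assum}\label{as:cost}
Each $\Phi^h$ is a sum of continuous convex functions of single entries of $x^h$.
\end{assum}
Let $\underline P=\sum_h\underline p^h$ and $\overline P=\sum_h\overline p^h$. All loads lie in the box $\Pset=\{P:\underline P\le P\le\overline P\}$.

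\begin{assum}\label{as:price}
Each $c_t$ is twice continuously differentiable on $[\underline P_t,\overline P_t]$. For some $d\ge1$, it satisfies on this interval
\begin{equation*}
c_t'(z)>0,\qquad c_t''(z)\ge0,\qquad z\,c_t''(z)\le(d-1)\,c_t'(z).
\end{equation*}
\end{assum}
We call $d$ the \emph{degree} of the prices. A polynomial of degree at most $d$ with non-negative coefficients satisfies the last inequality. By compactness, so does every price with the first two properties, for some finite $d$.

\begin{definition}
The \emph{Nash gap} of a joint strategy $x$ is
\begin{equation*}
\operatorname{gap}(x)=\sum_{h=1}^H\Big(F^h(x)-\min_{z\in\Omega^h}F^h(z,x^{-h})\Big).
\end{equation*}
We call $x$ an \emph{$\varepsilon$-Nash equilibrium} if $\operatorname{gap}(x)\le\varepsilon$, and a \emph{Nash equilibrium} if $\operatorname{gap}(x)=0$.
\end{definition}

\begin{remark}
For $d>3$ the game mapping need not be monotone, even without storage. Take one slot with price $z^d/d$, linear operating costs and $m+1$ clusters, of which the first buys the entire load $1$. The Jacobian with respect to the purchases is $I+\1\1^\top+(d-1)e_1\1^\top$. Its quadratic form at $(1,-2/m,\dots,-2/m)$ equals $3-d+4/m$, which is negative for large $m$.
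\end{remark}

We describe the equilibria through a conjectured load $P\in\Pset$. A \emph{response} of cluster $h$ to $P$ is a solution of
\begin{equation}\label{eq:response}
\min_{x\in\Omega^h}\ \Phi^h(x)+\sum_{t=1}^T\Big(c_t(P_t)p_t+\tfrac12c_t'(P_t)p_t^2\Big).
\end{equation}
The objective is strictly convex in $p$. Hence the purchase $p^h(P)$ of a response is unique and, by the maximum theorem, continuous in $P$. Define the total purchase and the marginal prices by
\begin{equation*}
R(P)=\sum_hp^h(P),\qquad \lambda^h_t(P)=c_t(P_t)+c_t'(P_t)p^h_t(P).
\end{equation*}

\begin{lemma}\label{lem:equiv}
Let Assumptions~\ref{as:network}--\ref{as:price} hold.
\begin{enumerate}[label=\alph*)]
\item Every response of cluster $h$ to $P$ minimizes $\Phi^h(x)+\lambda^h(P)^\top p$ over $\Omega^h$.
\item A joint strategy $x$ with load $P$ is a Nash equilibrium if and only if each $x^h$ is a response to $P$. In particular, the equilibrium loads are the fixed points of $R$.
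\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{ap:lemmas}.

\subsection{Distributed setting}
Problem \eqref{eq:response} involves only the data of one cluster. Our first algorithm lets each cluster solve it exactly. In the second, agent $i\in\Iset_h$ knows $f_i^h$, $\Omega^h$ and the price functions, but no other cost or constraint set. The next two assumptions are needed only for that algorithm.

\begin{assum}\label{as:smooth}
On $\Omega^h$, the function $\Phi^h$ is $\mu$-strongly convex, and each $\nabla f_i^h$ is $L$-Lipschitz and bounded in norm by $L$.
\end{assum}

\begin{assum}\label{as:comm}
The agents of cluster $h$ communicate over a connected undirected graph with a doubly stochastic weight matrix $V^h=(v^h_{ij})$, which is positive exactly on the edges and the diagonal. Each cluster has one designated agent. For a fixed delay $k_0\ge0$, all agents know at step $k$ the sum $\hat R(k)$ of the purchases that the designated agents planned at step $\max\{k-k_0,0\}$.
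\end{assum}
The sum $\hat R(k)$ can be published by the grid operator or accumulated along a spanning tree of a connected global graph. No agent estimates the strategy of another cluster.

\section{Algorithm}\label{sec:algorithm}
Put $\beta=1/(H+d)$. The first algorithm starts from the largest possible load and lowers the conjecture towards the total purchase that it induces:
\begin{equation}\label{alg:exact}
P(k+1)=P(k)-\beta\big(P(k)-R(P(k))\big),\quad P(0)=\overline P.
\end{equation}

The second algorithm replaces the exact responses by one step of projected gradient-tracking, in the form used in \cite{ZTWA}; see \cite{QuLi} for the unconstrained technique. Define
\begin{equation*}
G_i^h(x,P)=\nabla_x\Big[N_hf_i^h(x)+\sum_t\big(c_t(P_t)p_t+\tfrac12c_t'(P_t)p_t^2\big)\Big].
\end{equation*}
The mean of these vectors over $i\in\Iset_h$ is the gradient of the objective in \eqref{eq:response}. Agent $i\in\Iset_h$ starts with $P(0)=\overline P$, a margin $\eta(0)>0$, any $x_i(0)\in\Omega^h$ and $y_i(0)=G_i^h(x_i(0),P(0))$. It then iterates
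\begin{subequations}\label{alg:tracking}
\begin{align}
P(k+1)&=P(k)-\beta\big[P(k)-\hat R(k)-\eta(k)\1\big]_+,\label{alg:P}\\
\eta(k+1)&=q\,\eta(k)+C\,\|P(k+1)-P(k)\|_1,\label{alg:eta}\\
x_i(k+1)&=\operatorname{proj}_{\Omega^h}\Big[\sum_{j\in\Iset_h}v^h_{ij}x_j(k)-\alpha y_i(k)\Big],\label{alg:x}\\
y_i(k+1)&=\sum_{j\in\Iset_h}v^h_{ij}y_j(k)+G_i^h(x_i(k+1),P(k+1))\nonumber\\
&\qquad-G_i^h(x_i(k),P(k)),\label{alg:y}
\end{align}
\end{subequations}
with constants $\alpha,C>0$ and $q\in(0,1)$. All agents compute the same $P(k)$ and $\eta(k)$. The margin $\eta(k)$ bounds the error caused by the delay and by the unfinished dispatch. It grows whenever the conjecture moves and decays otherwise. This keeps the conjecture above every equilibrium load, so that $\beta$ need not be small relative to $\alpha$.

\section{Proving convergence}\label{sec:convergence}
Without monotonicity we have no Euclidean Lyapunov function, and we use the order of the loads instead. The starting point is that a cluster can only trade a purchase in one slot against a purchase in another. For $u\in\ker A^h$, let $u_p\in\mathbb R^T$ denote its purchase part.

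\begin{lemma}\label{lem:exchange}
Let Assumptions~\ref{as:network}--\ref{as:price} hold.
\begin{enumerate}[label=\alph*)]
\item If $u$ is an elementary vector of $\ker A^h$, then $u_p$ has at most two non-zero entries. If it has two, their signs differ.
\item If $x$ and $x'$ are responses of cluster $h$ to $P$ and $Q$, every piece $u$ of $x-x'$ satisfies $(\lambda^h(P)-\lambda^h(Q))^\top u_p\le0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{ap:lemmas}. The purchases are not isotone in the conjecture, but the marginal prices are. Define
\begin{equation*}
\Lambda(P)=\sum_h\lambda^h(P),\qquad \psi_t(z)=Hc_t(z)+z\,c_t'(z),
\end{equation*}
and let $\psi$ act entrywise. By Assumption~\ref{as:price},
\begin{equation}\label{eq:psi}
\begin{gathered}
\psi_t(P_t)-\Lambda_t(P)=c_t'(P_t)\big(P_t-R_t(P)\big),\\
0<\psi_t'\le(H+d)\,c_t'.
\end{gathered}
\end{equation}

\begin{prop}\label{prop:order}
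Let Assumptions~\ref{as:network}--\ref{as:price} hold.
\begin{enumerate}[label=\alph*)]
\item Each $\lambda^h$ is isotone on $\Pset$. The equilibrium loads form a non-empty complete lattice, whose greatest element we denote by $\Pmax$.
\item Let $P(0)=\overline P$ and $P(k+1)=P(k)-\beta[P(k)-U(k)]_+$, where $0\le U(k)-R(P(k))\le2\eta(k)\1$ for some numbers $\eta(k)\ge0$. Then $P(k)\ge\Pmax$ and $P(k)\ge R(P(k))$ for all $k$, and
\begin{multline}\label{eq:residual}
\|P(k)-R(P(k))\|_1\\ \le\beta^{-1}\|P(k)-P(k+1)\|_1+2T\eta(k).
\end{multline}
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:tracking}
Let Assumptions~\ref{as:network}--\ref{as:comm} hold. For every sufficiently small $\alpha>0$ there are $q\in(0,1)$, $C>0$ and $\eta(0)>0$ such that algorithm \eqref{alg:tracking} satisfies
\begin{gather*}
\|x_i(k)-x^h(P(k))\|\le\eta(k),\\
\|\hat R(k)-R(P(k))\|_\infty\le\eta(k)
\end{gather*}
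for all $k$, $h$ and $i\in\Iset_h$, where $x^h(P)$ is the unique response. The admissible parameters depend on the operating costs only through $\mu$ and $L$.
\end{prop}
The proofs are in Appendices~\ref{ap:order} and \ref{ap:tracking}. Whenever we refer to algorithm \eqref{alg:tracking}, its parameters are those of Proposition~\ref{prop:tracking}. We can now state the main result. It places no restriction on the degree or on the losses.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:network}--\ref{as:price} hold.
\begin{enumerate}[label=\alph*)]
\item The iterates of \eqref{alg:exact} decrease to $\Pmax$. If $x(j)$ consists of responses to $P(j)$, then for all $k\ge1$
\begin{equation*}
\min_{0\le j<k}\operatorname{gap}(x(j))\le\frac{(H+d)^3\,\|\overline P\|_1^2\,\max_tc_t'(\overline P_t)}{k^2}.
\end{equation*}
\item If Assumptions~\ref{as:smooth} and \ref{as:comm} also hold, then under \eqref{alg:tracking} every $x_i(k)$, $i\in\Iset_h$, converges to $x^h(\Pmax)$. These limits form a Nash equilibrium.
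\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:order}\,b) applies to \eqref{alg:exact} with $\eta=0$, since the positive part is then inactive by induction. By Proposition~\ref{prop:tracking}, it applies to \eqref{alg:tracking} with $U(k)=\hat R(k)+\eta(k)\1$. In both cases $P(k)$ decreases to a limit $P^\infty\ge\Pmax$, and
\begin{equation}\label{eq:length}
\sum_k\|P(k)-P(k+1)\|_1\le\|\overline P\|_1 .
\end{equation}
By \eqref{alg:eta}, the margins are summable. Hence \eqref{eq:residual} and continuity give $R(P^\infty)=P^\infty$, so $P^\infty=\Pmax$. Part b) follows from Proposition~\ref{prop:tracking}, the continuity of the unique response and Lemma~\ref{lem:equiv}.

It remains to bound the gap. Let $x$ consist of responses to some $P$ with $R=R(P)\le P$. If cluster $h$ deviates and buys $z$ in slot $t$, it pays $B(z)=z\,c_t(R_t-p^h_t+z)$ there. By Lemma~\ref{lem:equiv}\,a), a deviation with purchase $p'$ gains at most
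\begin{equation*}
\sum_t\int_{p^h_t}^{p_t'}\big(\lambda^h_t(P)-B'(z)\big)\,\mathrm dz .
\end{equation*}
The integrand is non-increasing in $z$. It is non-negative at $z=p^h_t$ and non-positive for $z\ge p^h_t+P_t-R_t$. So the integral is at most $(\lambda^h_t(P)-B'(p^h_t))(P_t-R_t)$. The values $B'(p_t^h)$ sum over $h$ to $\psi_t(R_t)$, and $\Lambda_t(P)\le\psi_t(P_t)$. With \eqref{eq:psi} we obtain
\begin{align*}
\operatorname{gap}(x)&\le\sum_t\big(\psi_t(P_t)-\psi_t(R_t)\big)(P_t-R_t)\\
&\le(H+d)\max_tc_t'(\overline P_t)\,\|P-R\|_1^2 .
\end{align*}
By \eqref{eq:residual} and \eqref{eq:length}, one of the first $k$ iterates of \eqref{alg:exact} has $\|P-R\|_1\le(H+d)\|\overline P\|_1/k$.
\end{IEEEproof}

To see when the convergence is linear, we compare the ways in which energy can be moved between slots.

\begin{definition}\label{def:rho}
The \emph{transfer graph} is the finite directed multigraph on the slots that has an arc $b\to a$ with \emph{rate} $g>0$ whenever some $\ker A^h$ has an elementary vector with $u_p=ge_a-e_b$, $a\neq b$. The \emph{mismatch} $\rho$ is the largest product of rates along a simple directed cycle, and $\bar g$ is the largest product along a simple directed path. Cycles of length two and empty products are included, so $\rho,\bar g\ge1$.
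\end{definition}
For example, if there are two slots, and two batteries carry energy from the first to the second with efficiencies $0.9$ and $0.75$, then $\rho=1.2$. Let
\begin{equation}\label{eq:kappa}
\kappa=\max_{1\le r\le\rho}(r-1)(d-r).
\end{equation}
The function $r+1/(r-1)$ decreases on $(1,2]$ and has its minimum $3$ at $r=2$. Hence $\kappa-1$ has the same sign as $d-d^*(\rho)$.

\begin{prop}\label{prop:errorbound}
Let Assumptions~\ref{as:network}--\ref{as:price} hold, let $P^*$ be an equilibrium load, and let $P\in\Pset$ satisfy $P\ge P^*$. There is a vector $w$ with entries in $[1/\bar g,1]$ such that
\begin{equation}\label{eq:w}
w^\top\big(R(P)-P^*\big)\le\kappa\,w^\top(P-P^*).
\end{equation}
The inequality is strict if its left side is positive.
\end{prop}
The weights depend on $P$. They are constructed by a shortest-path argument in Appendix~\ref{ap:errorbound}.

\begin{theorem}\label{thm:linear}
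Let Assumptions~\ref{as:network}--\ref{as:price} hold. If $d\le d^*(\rho)$, all Nash equilibria have the same load $P^*$ and the same purchases. If $d<d^*(\rho)$, algorithm \eqref{alg:exact} satisfies
\begin{equation*}
\|P(k)-P^*\|_1\le\Big(1-\frac{1-\kappa}{\bar g\,(H+d)}\Big)^k\|\overline P-P^*\|_1 .
\end{equation*}
If $d<d^*(\rho)$ and Assumptions~\ref{as:smooth} and \ref{as:comm} hold, the iterates $x_i(k)$ of \eqref{alg:tracking} converge linearly. The constants depend on the operating costs only through $\mu$ and $L$.
\end{theorem}

\begin{IEEEproof}
Let $\kappa\le1$ and suppose that $P^*\neq\Pmax$ is an equilibrium load. For $P=\Pmax$, the left side of \eqref{eq:w} is $w^\top(P-P^*)>0$. The strict inequality then gives $\kappa>1$, a contradiction. So the load is unique, and it determines the purchases.

Now let $\kappa<1$. Put $\theta=(1-\kappa)/\bar g$ and $a(k)=\|P(k)-P^*\|_1$. Since $P(k)\ge P^*$ and $P(k)\ge R(P(k))$, inequality \eqref{eq:w} yields
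\begin{equation*}
\|P(k)-R(P(k))\|_1\ge w^\top\big(P(k)-R(P(k))\big)\ge\theta a(k).
\end{equation*}
Moreover, $\|P(k)-P(k+1)\|_1=a(k)-a(k+1)$. Thus \eqref{eq:residual} gives
\begin{equation*}
a(k)-a(k+1)\ge\beta\big(\theta a(k)-2T\eta(k)\big).
\end{equation*}
For $\eta=0$ this is the claimed rate. For algorithm \eqref{alg:tracking}, let $\nu=(1-q)/(4T\beta)$ and $W=\eta+(C+\nu)a$. By \eqref{alg:eta},
\begin{align*}
W(k)-W(k+1)&=(1-q)\eta(k)+\nu\big(a(k)-a(k+1)\big)\\
&\ge\tfrac{1-q}{2}\,\eta(k)+\nu\beta\theta\,a(k).
\end{align*}
The right side is at least a fixed positive multiple of $W(k)$. So $\eta(k)$ and $a(k)$ decay geometrically. The claim follows from Proposition~\ref{prop:tracking} and the Lipschitz continuity of $x^h(\cdot)$ shown in its proof.
\end{IEEEproof}

\section{Limits of fast convergence}\label{sec:limits}
Above the threshold, a rise of the price in one slot can increase the demand in that same slot. Suppose that the night price rises. Small clusters with efficient batteries move purchases to a peak slot, and the peak price rises by about the same amount. A cluster that dominates the peak slot sees its marginal price there rise $d$ times as much. It moves purchases to the night through a less efficient battery, and it must also buy the additional losses. If $r$ is the ratio of the efficiencies, the net change of the night demand is proportional to $(r-1)(d-r)-1$. The next two theorems build on this effect.

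\begin{theorem}\label{thm:norate}
Let $d>d^*(\rho)$. There are sets $\Omega^h$ and prices satisfying Assumptions~\ref{as:network} and \ref{as:price}, with degree $d$ and mismatch at most $\rho$, and constants $\mu,L,\delta_0>0$, for which the following holds. Call operating costs admissible if they satisfy Assumptions~\ref{as:cost} and \ref{as:smooth} with these constants.
\begin{enumerate}[label=\alph*)]
\item Some admissible costs give a continuum of equilibrium loads.
\item Consider any deterministic algorithm that accesses the operating costs only through their gradients, and any $k$. There are admissible costs for which the load proposed after $k$ gradient evaluations has distance at least $\delta_0$ from every equilibrium load.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:norate}. Part b) is consistent with Theorem~\ref{thm:global}, which gives convergence on every instance and a uniform rate only for the Nash gap. The next theorem is an obstacle to making the latter rate linear with polynomial constants.

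A \emph{simple stochastic game} \cite{Condon} is played by moving a token on a directed graph with two sinks of payoff $0$ and $1$. Every other vertex has two successors, between which a maximizer, a minimizer or a fair coin decides. The \emph{value problem} asks whether the value of a given vertex exceeds $1/2$. We know of no polynomial-time algorithm for it.

\begin{theorem}\label{thm:ssg}
Fix $\rho>1$ and an integer $d>d^*(\rho)$. The value problem for simple stochastic games reduces in polynomial time to finding an $\varepsilon$-Nash equilibrium of a game satisfying Assumptions~\ref{as:network}--\ref{as:price}, where $\varepsilon$ and all data are rational numbers written in binary. The games in the reduction have monomial prices of degree $d$, convex quadratic operating costs, mismatch at most $\rho$, and $\bar g\le\rho$.
\end{theorem}
The proof is in Appendix~\ref{ap:ssg}. For fixed $d<d^*(\rho)$ and $\bar g\le\rho$, by contrast, Theorem~\ref{thm:linear} gives relative accuracy $\varepsilon$ after $O(H\log(1/\varepsilon))$ rounds, each with one convex program per cluster.

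\begin{remark}
Both lower bounds are worst-case statements for the class of Assumptions~\ref{as:network}--\ref{as:price}. They use many clusters, each of which can vary its purchase in at most two slots. At $d=d^*(\rho)$ we prove uniqueness and convergence, but no linear rate.
\end{remark}

\section{Day-ahead power management}\label{sec:application}
Consider the microgrids of \cite{ZTWA} with non-negative purchases, and replace the linear price by any prices satisfying Assumption~\ref{as:price}. Let $g_i(t)$ be the output of generator $i$. Let $s_j(t)$, $z_j(t)$ and $\gamma_j$ be the discharge, the remaining charge and the retention factor of battery $j$, and let $D^h_t$ be the demand. The constraints are
\begin{align*}
p^h_t+\sum_ig_i(t)+\sum_js_j(t)&=D^h_t,\\
\gamma_jz_j(t-1)-z_j(t)-s_j(t)&=0,
\end{align*}
together with bounds on single variables, which include the terminal condition on the charge. Assumption~\ref{as:network} holds by inspection. The generator costs are convex quadratics, and the battery costs have the form $as^2+b|s|+\text{const}$ with $a,b>0$. So Assumption~\ref{as:cost} holds as well.

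To obtain Assumption~\ref{as:smooth}, write $s=s^+-s^-$ with $s^\pm\ge0$ and use the cost $a((s^+)^2+(s^-)^2)+b(s^++s^-)$. Its minimum for fixed $s$ is the original cost, up to the constant. The operating cost is now strongly convex on $\Omega^h$, because purchases and charges are affine functions of the generator and battery powers. Hence Theorem~\ref{thm:global} applies for arbitrary factors $\gamma_j$. Charging and discharging efficiencies only change coefficients in the columns of $s^\pm$ and are covered too.

Suppose that all batteries have the same factor $\gamma$ and no conversion losses, as in the simulations of \cite{ZTWA}. Give the rows of slot $t$ the weight $\gamma^{-t}$. Every column with two entries then has weighted sum zero. By the proof of Lemma~\ref{lem:exchange}\,a), an elementary vector with two purchases contains no further column with a single entry. Thus every arc $b\to a$ has the rate $\gamma^{a-b}$, so that $\rho=1$ and $\bar g\le\gamma^{-T}$. Convergence is then linear for every admissible price.

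For unequal batteries and quartic prices, linear convergence is guaranteed when $\rho<(5-\sqrt5)/2\approx1.38$. Conversion losses can accumulate along a cycle and make $\rho$ grow exponentially with $T$. Theorem~\ref{thm:global} remains valid in that case.

\section{Conclusion}\label{sec:conclusion}
Games between buyers with convex prices and lossy storage networks have an order structure that can replace monotonicity. It yields a lattice of equilibrium loads and globally convergent distributed algorithms, including single-loop projected gradient-tracking for smooth, strongly convex operating costs. The curve \eqref{eq:threshold} separates the parameters with a guaranteed linear rate from those for which no deterministic gradient-based method has a uniform rate in distance. Sales to the main grid and ramping limits lie outside our assumptions. It remains open whether the rate $O(1/k^2)$ for the Nash gap can be improved above the threshold.

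\appendix
\subsection{Proofs of Lemmas~\ref{lem:equiv} and \ref{lem:exchange}}\label{ap:lemmas}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:equiv}]
A point minimizes the sum of $\Phi^h$ and a differentiable convex function over $\Omega^h$ if and only if it still does so after that function is replaced by its linearization at the point. Applied to \eqref{eq:response}, this gives a).

The payment in \eqref{eq:game} is convex in $p^h$, since $2c_t'+p^h_tc_t''\ge0$. At a joint strategy with load $P$, its partial derivatives are $c_t(P_t)+c_t'(P_t)p^h_t$. These coincide with the partial derivatives of the sum in \eqref{eq:response}, which gives b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exchange}]
a) Suppose $u_p\ne0$. After a change of sign, some purchase has a positive entry in $u$. Call $A^h_{ij}u_j$ the contribution of column $j$ to row $i$. The purchase contributes positively to its row, so another column contributes negatively to that row. If this column has a second non-zero entry, it contributes positively to a second row, and we continue from there. We stop at a column with a single entry, or at a column that leads to a row visited before.

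If $m$ rows were visited, we have collected $m+1$ distinct columns supported on these rows. They are linearly dependent, so by minimality they form the whole support of $u$. Apart from the first column, only the last can have a single entry. If it is a purchase, its entry in $u$ is negative.

b) Every entry of $u$ lies between $0$ and the corresponding entry of $x-x'$. Therefore $x-u$ and $x'+u$ lie in $\Omega^h$, and Assumption~\ref{as:cost} gives
\begin{equation*}
\Phi^h(x-u)+\Phi^h(x'+u)\le\Phi^h(x)+\Phi^h(x').
\end{equation*}
By Lemma~\ref{lem:equiv}\,a),
\begin{align*}
\Phi^h(x)&\le\Phi^h(x-u)-\lambda^h(P)^\top u_p,\\
\Phi^h(x')&\le\Phi^h(x'+u)+\lambda^h(Q)^\top u_p .
\end{align*}
Adding the three inequalities proves the claim.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:order}}\label{ap:order}
\begin{IEEEproof}
a) Let $Q\le P$, $\Delta p=p^h(P)-p^h(Q)$ and $\Delta\lambda=\lambda^h(P)-\lambda^h(Q)$. Then
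\begin{multline}\label{eq:dlambda}
\Delta\lambda_t=\big(c_t(P_t)-c_t(Q_t)\big)+\big(c_t'(P_t)-c_t'(Q_t)\big)p^h_t(Q)\\+c_t'(P_t)\,\Delta p_t .
\end{multline}
The first two terms are non-negative, so $\Delta p_t\ge0$ implies $\Delta\lambda_t\ge0$. If $\Delta p_t<0$, some piece of the difference of two responses has a negative purchase in slot $t$. By Lemma~\ref{lem:exchange}\,a), it has at most one further non-zero purchase, in a slot $a$ with $\Delta p_a>0$ and thus $\Delta\lambda_a\ge0$. Lemma~\ref{lem:exchange}\,b) now gives $\Delta\lambda_t\ge0$.

Hence $\Lambda$ is isotone. Since $R(P)\in\Pset$, we have $\psi(\underline P)\le\Lambda(P)\le\psi(\overline P)$. So $\psi^{-1}\circ\Lambda$ is an isotone map of $\Pset$ into itself. By \eqref{eq:psi} it has the same fixed points as $R$, and Tarski's theorem applies.

b) Both order relations hold for $k=0$. Suppose that they hold for $P=P(k)$, and let $P^+=P(k+1)$. Since $U(k)\ge R(P)$, we have $0\le P-P^+\le\beta(P-R(P))$, and in particular $P^+\in\Pset$. By \eqref{eq:psi} and the convexity of $c_t$,
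\begin{equation*}
\psi_t(P_t^+)\ge\psi_t(P_t)-(H+d)c_t'(P_t)(P_t-P_t^+)\ge\Lambda_t(P).
\end{equation*}
By a), it follows that $\psi(P^+)\ge\Lambda(P^+)$ and $\psi(P^+)\ge\Lambda(\Pmax)=\psi(\Pmax)$. These inequalities mean $P^+\ge R(P^+)$ and $P^+\ge\Pmax$. Finally,
\begin{equation*}
0\le P-R(P)\le[P-U(k)]_++2\eta(k)\1,
\end{equation*}
and summing the entries gives \eqref{eq:residual}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:tracking}}\label{ap:tracking}
\begin{IEEEproof}
Since $\hat R(k)\in\Pset$ and $\eta(k)\ge0$, update \eqref{alg:P} keeps $P(k)$ in $\Pset$. Fix a cluster $h$. There is $L_1$, depending on the costs only through $L$, such that each $G_i^h$ is $L_1$-Lipschitz in each argument on $\Omega^h\times\Pset$. The mean $\bar G(\cdot,P)$ of these mappings is $\mu$-strongly monotone on $\Omega^h$. Therefore the response is unique and $(L_1/\mu)$-Lipschitz in $P$, and
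\begin{equation}\label{eq:fix}
x^h(P)=\proj{\Omega^h}{x^h(P)-\alpha\bar G(x^h(P),P)}.
\end{equation}
Let $\sigma_V\in(0,1)$ bound the norm of $V^h$ on vectors with zero mean. Denote the means of the $x_i$ and $y_i$ by $\bar x$ and $\bar y$. By \eqref{alg:y}, $\bar y(k)$ is the mean of the vectors $G_i^h(x_i(k),P(k))$. At step $k$ put
\begin{gather*}
a^2=N_h\|\bar x-x^h(P(k))\|^2,\qquad b^2=\sum_i\|x_i-\bar x\|^2,\\
X^2=a^2+b^2,\qquad Y^2=\sum_i\|y_i-\bar y\|^2 ,
\end{gather*}
and mark the values at step $k+1$ by a subscript $+$. Note that $X^2=\sum_i\|x_i-x^h(P(k))\|^2$.

Suppose first that $P(k+1)=P(k)$, and let $\alpha\le\mu/L_1^2$. The map $x\mapsto x-\alpha\bar G(x,P)$ is then $(1-\alpha\mu/2)$-Lipschitz on $\Omega^h$. We subtract \eqref{eq:fix} from \eqref{alg:x}, use that the projection is non-expansive, and split the result orthogonally into its mean and the deviation from it. This gives
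\begin{align*}
X_+^2&\le\big((1-\tfrac{\alpha\mu}2)a+\alpha L_1b\big)^2+(\sigma_Vb+\alpha Y)^2\\
&\le(1-\tfrac{\alpha\mu}2)a^2+\Big(\frac{2\alpha L_1^2}{\mu}+\sigma_V\Big)b^2+\frac{\alpha^2Y^2}{1-\sigma_V}\\
&\le(1-\tfrac{\alpha\mu}2)X^2+\frac{\alpha^2Y^2}{1-\sigma_V},
\end{align*}
where the second step uses convexity of the square and the third holds for small $\alpha$. From \eqref{alg:y} we get $Y_+\le\sigma_VY+L_1(X_++X)$, and hence
\begin{equation*}
Y_+^2\le\sigma_VY^2+\frac{2L_1^2}{1-\sigma_V}\big(X_+^2+X^2\big).
\end{equation*}
Let $Z^2=2\alpha^2Y^2/(1-\sigma_V)^2$ and $E^2=X^2+Z^2$. The two bounds combine to
\begin{equation*}
E_+^2\le\big(1-\tfrac{\alpha\mu}2+O(\alpha^2)\big)X^2+\big(\tfrac{1+\sigma_V}2+O(\alpha^2)\big)Z^2 ,
\end{equation*}
where the hidden constants depend only on $L_1$ and $\sigma_V$. For small $\alpha$ this gives $E_+\le qE$, with one $q\in(0,1)$ for all clusters.

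In general, let $\ell(k)=\|P(k+1)-P(k)\|_1$. The change of $P$ does not affect $x_i(k+1)$. It moves the response by at most $L_1\ell(k)/\mu$ and each $y_i(k+1)$ by at most $L_1\ell(k)$. By the triangle inequality, $E(k+1)\le qE(k)+C_1\ell(k)$ for a constant $C_1$. The value $E(0)$ is bounded because $\Omega^h$ and the gradients are. Enlarging $C_1$, we obtain
\begin{equation*}
E(k)\le C_1S(k),\qquad S(k)=q^k+\sum_{j<k}q^{k-1-j}\ell(j).
\end{equation*}
With $k'=\max\{k-k_0,0\}$, it follows that
\begin{align*}
\|\hat R(k)-R(P(k))\|_\infty&\le HC_1S(k')+\frac{HL_1}{\mu}\sum_{j=k'}^{k-1}\ell(j)\\
&\le Hq^{-k_0}\Big(C_1+\frac{L_1}{\mu}\Big)S(k).
\end{align*}
Choose $C=\eta(0)=Hq^{-k_0}(C_1+L_1/\mu)$. Then $\eta(k)=CS(k)$, and both claims follow.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:errorbound}}\label{ap:errorbound}
\begin{IEEEproof}
Put $\pi_t=c_t(P_t)-c_t(P^*_t)\ge0$ and $s_t=c_t'(P_t)$. Convexity gives $\pi_t/s_t\le P_t-P_t^*$.

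\textbf{Part 1 - The weights:}
For an arc $b\to a$ with rate $g$, let $r$ be the projection of $g\pi_a/\pi_b$ onto $[1,\rho]$, with $r=\rho$ if $\pi_b=0$. Along every simple cycle, $\prod r\ge\prod g$. Indeed, if some arc has $r=\rho$, then $\prod r\ge\rho\ge\prod g$. Otherwise every arc has $\pi_b>0$ and $r\ge g\pi_a/\pi_b$, and the factors $\pi_t$ cancel.

Let $w_a$ be the minimum of $\prod(r/g)$ over all walks that end in $a$, including the empty walk. Removing a cycle does not increase this product, so the minimum is attained on a simple path. Hence $1/\bar g\le w_a\le1$. By construction,
\begin{equation}\label{eq:arc}
g\,w_a\le r\,w_b\quad\text{for every arc }b\to a .
\end{equation}

\textbf{Part 2 - One cluster:}
Let $\vartheta^h_t=p^h_t(P^*)/P^*_t$, with $\vartheta^h_t=0$ if $P^*_t=0$. Then $\sum_h\vartheta^h_t\le1$. By Assumption~\ref{as:price},
\begin{equation*}
P^*_t\big(c_t'(P_t)-c_t'(P_t^*)\big)\le\int_{P^*_t}^{P_t}z\,c_t''(z)\,\mathrm dz\le(d-1)\pi_t .
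\end{equation*}
Thus \eqref{eq:dlambda} with $Q=P^*$ yields
\begin{equation}\label{eq:sandwich}
\pi_t\le\Delta\lambda_t-s_t\Delta p_t\le\big(1+(d-1)\vartheta^h_t\big)\pi_t .
\end{equation}
Consider a piece $u$ of the difference of the responses with $w^\top u_p>0$. It has a positive purchase in some slot $a$. There $\Delta p_a>0$, so $\Delta\lambda_a>\pi_a\ge0$. By Lemma~\ref{lem:exchange}, $u_p=m(ge_a-e_b)$ for some $m>0$ and some arc $b\to a$, and $g\Delta\lambda_a\le\Delta\lambda_b$. Since $\Delta p_b<0$, we obtain from \eqref{eq:sandwich} that
\begin{equation*}
s_b|\Delta p_b|<\big(1+(d-1)\vartheta^h_b\big)\pi_b-g\pi_a .
\end{equation*}
In particular $\pi_b>0$. By \eqref{eq:arc}, $0<w^\top u_p\le m\,w_b(r-1)$. So $r>1$, and therefore $r\le g\pi_a/\pi_b$. As $\vartheta^h_b\le1$, it follows that
\begin{equation*}
s_b|\Delta p_b|<\big((d-1)\vartheta^h_b-(r-1)\big)\pi_b\le\vartheta^h_b(d-r)\pi_b .
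\end{equation*}
Combining these bounds with \eqref{eq:kappa} gives
\begin{equation}\label{eq:piece}
w^\top u_p<\frac{m}{|\Delta p_b|}\,\kappa\,\vartheta^h_b\,w_b\,(P_b-P^*_b).
\end{equation}

\textbf{Part 3 - Summation:}
For fixed $h$ and $b$, the numbers $m$ sum to at most $|\Delta p_b|$. The left side of \eqref{eq:w} is the sum of $w^\top u_p$ over all pieces of all clusters. We discard the non-positive terms and apply \eqref{eq:piece} to the others. Since $\sum_h\vartheta^h_b\le1$ and $\kappa\ge0$, this proves \eqref{eq:w}. If the left side is positive, the strict inequality \eqref{eq:piece} is used at least once.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:norate}}\label{ap:norate}
\begin{IEEEproof}
Choose $r\in(1,\rho]$ with $(r-1)(d-r)>1$. Then choose $a$ with $1/(r-1)<a<d-r$, and $\nu>1$ with $r\nu<d-a$. For integers $m,n$ fixed below, put
\begin{equation*}
\chi=\tfrac25\,n\big((r-1)a-1\big)>0,\qquad \sigma=\nu/\chi .
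\end{equation*}

\textbf{Part 1 - A segment of equilibria:}
The slots are $0,1,\dots,n$, with $c_0(z)=\sigma z$ and $c_t(z)=z^d/d$ for $t\ge1$. Let $\delta>0$ be small, with $a\delta<1$ and $\chi\delta\le1$. Each cluster has one agent and one degree of freedom.
\begin{itemize}
\item For each $t\ge1$, one large cluster buys $p_t=1-\xi$ and $p_0=r\xi$, where $\xi\in[0,a\delta]$.
\item For each $t\ge1$, there are $m$ small clusters that buy $p_t=\zeta$ and $p_0=\bar\zeta-\zeta$, where $\zeta\in[0,\bar\zeta]$ and $\bar\zeta=(1+a)\delta/m$.
\item Three generator clusters buy $p_0\in[0,2]$ and produce $2-p_0$.
\end{itemize}
All other purchases are zero. Each slot $t\ge1$ is adjacent only to slot $0$ in the transfer graph, so the mismatch is $r$.

For $\tau\in[0,\delta]$, consider the joint strategy with $\xi=a\tau$, $\zeta=(1+a)\tau/m$ and generator purchases $1-\chi\tau/2$. Its loads are $P_t=1+\tau$ for $t\ge1$ and, by the choice of $\chi$, $P_0=z_0+\chi\tau$ with a constant $z_0$. Evaluate each cluster's marginal prices $\lambda_t=c_t(P_t)+c_t'(P_t)p_t$ along this path. Define the costs of the large and the small clusters by
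\begin{equation*}
\varphi_{\mathrm L}'(\xi)=\lambda_t-r\lambda_0,\qquad \varphi_{\mathrm S}'(\zeta)=\lambda_0-\lambda_t .
\end{equation*}
At $\tau=0$, the derivatives of the two right sides with respect to $\tau$ are
\begin{equation*}
d-a-r\nu-\sigma r^2a\quad\text{and}\quad\nu-1-(1+\sigma)(1+a)/m .
\end{equation*}
Both are positive for large $n$ and $m$. The derivatives along the path do not depend on $\delta$. So for small $\delta$, both costs are smooth and strongly convex on their intervals. We extend them to $\mathbb R$ in any fixed way.

Let $\omega(z)=1-(z-z_0)/2$. For $j=1,2,3$, let $\omega_j$ be a smooth function such that $\sup|\omega_j-\omega|$ and $\sup|\omega_j'-\omega'|$ are smaller than $1/4$. Define the cost of generator cluster $j$, as a function of its purchase, by
\begin{equation*}
\varphi_j'(\omega_j(z))=-\sigma\big(z+\omega_j(z)\big).
\end{equation*}
Then $\sigma/3\le\varphi_j''\le3\sigma$, and $\varphi_j'$ is uniformly bounded on $[0,2]$. So all these costs are admissible for fixed $\mu$ and $L$. The response of cluster $j$ is the projection of $\omega_j(P_0)$ onto $[0,2]$, and the projection is inactive on $J=[z_0,z_0+\chi\delta]$. If every $\omega_j$ equals $\omega$, each strategy on the path consists of responses to its own load. This proves a).

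\textbf{Part 2 - Two perturbations:}
Suppose that $\sum_j\omega_j=3\omega+\epsilon$ for a constant $\epsilon\ne0$, and let $P$ be an equilibrium load. Fix $t\ge1$. The responses of the clusters of slot $t$ depend only on $P_0$ and $P_t$. By their scalar optimality conditions, their purchases in slot $t$ are non-increasing in $P_t$ and non-decreasing in $P_0$. So the equation $R_t(P)=P_t$ determines $P_t$ as a non-decreasing function of $P_0$.

If $P_0\in J$, the large and small clusters are therefore on the path. Then $R_0(P)=P_0+\epsilon$, which is impossible.

The clusters of slot $t$ together buy $(r-1)\xi-(P_t-1)+m\bar\zeta$ in slot $0$. If $P_0>z_0+\chi\delta$, then $P_t\ge1+\delta$, so this amount is at most its value at $\tau=\delta$. The generator purchases are non-increasing in $P_0$. Hence $P_0=R_0(P)\le z_0+\chi\delta+\epsilon$, which requires $\epsilon>0$. Likewise, $P_0<z_0$ gives $P_t\le1$ and $P_0\ge z_0+\epsilon$, which requires $\epsilon<0$. Thus $P_0$ lies above $J$ at all equilibria if $\epsilon>0$, and below $J$ at all equilibria if $\epsilon<0$.

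\textbf{Part 3 - The adversary:}
Only $\omega_1,\omega_2,\omega_3$ are unknown to the algorithm. An evaluation of $\varphi_j'$ at $p$ reveals only the point $\omega_j^{-1}(p)$, which we record in a set $S_j$. Starting from $\omega_j=\omega$, we keep $\sum_j\omega_j=3\omega$ and keep the three sets disjoint.

Suppose that a new point $z=\omega_j^{-1}(p)$ already lies in $S_l$ with $l\ne j$. Take a small smooth bump that is non-zero at $z$ and whose support contains no other recorded point. Add it to $\omega_j$ and subtract it from the third function. No earlier answer changes. The new point $\omega_j^{-1}(p)$ lies in the support of the bump and differs from $z$, so it can be recorded in $S_j$.

After $k$ evaluations, choose a smooth compactly supported $\phi$ that equals $0$ on $S_1$ and $1$ on $S_2$. Add $\epsilon\phi$ to $\omega_1$ and $\epsilon(1-\phi)$ to $\omega_2$. For small $|\epsilon|$, both signs give admissible costs that agree with all answers. By Part 2, for one of the signs the proposed load has distance at least $\delta_0=\chi\delta/2$ from every equilibrium load.
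\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ssg}}\label{ap:ssg}
\begin{IEEEproof}
Let the stochastic game have $n$ vertices. Define $\mathcal B:\mathbb R^n\to\mathbb R^n$ as follows. At a sink, $\mathcal B$ returns the payoff. At any other vertex it returns the maximum, minimum or mean of the entries of the two successors, according to who decides. By \cite{Condon}, we may assume that the game is stopping, i.e., a sink is reached almost surely under all strategies. The value vector $v$ is then the unique fixed point of $\mathcal B$, and its entries have denominators at most $4^n$. It suffices to approximate $v$ with an error below $4^{-n}/4$.

In a stopping game, the vertices can be ordered, sinks first, so that each player's vertex comes after both successors and each coin vertex after at least one. Otherwise the players could stay forever among the unordered vertices. It follows that the $n$-th iterate of $y\mapsto\mathcal By\pm\theta\1$ contracts the maximum norm by the factor $1-2^{-n}$. For $\theta=16^{-n}/4$, there are thus vectors $v^\pm$ with
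\begin{equation*}
v^\pm=\mathcal Bv^\pm\pm\theta\1,\qquad\|v^\pm-v\|_\infty\le n2^n\theta<4^{-n}/4 .
\end{equation*}

\textbf{Part 1 - A system of balance equations:}
We introduce a variable $y_i$ for each vertex $i$. For each non-sink $i$ and each of its two successors $j$, we add a chain from $j$ to $i$ with variables $y^1,\dots,y^\ell$. Here $\ell=O(n)$ satisfies $n(2/3)^\ell\le\theta/32$. Put $y^0=y_j$ and $\Delta^k=y^{k-1}-y^k$. The output $I$ of the chain and the bias $b_i$ depend on the type of $i$:
\begin{equation*}
\begin{array}{lll}
\text{maximizer:}&I=\tfrac18[y^\ell-y_i]_+,&b_i=-\theta/32,\\[2pt]
\text{minimizer:}&I=-\tfrac18[y_i-y^\ell]_+,&b_i=\theta/32,\\[2pt]
\text{coin:}&I=\tfrac\theta{16}(y^\ell-y_i),&b_i=0,\\[2pt]
\text{sink:}&&b_i=v_i-y_i.
\end{array}
\end{equation*}
Define a mapping $\mathcal F$ with one component for each variable:
\begin{equation*}
\begin{array}{ll}
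2\Delta^k-\Delta^{k+1}&\text{for }y^k,\ k<\ell,\\[2pt]
2\Delta^\ell-I&\text{for }y^\ell,\\[2pt]
b_i+\sum_{\text{chains to }i}I-2\sum_{\text{chains from }i}\Delta^1&\text{for }y_i.
\end{array}
\end{equation*}

Define $y^+$ by $y^+_i=v^+_i$ and $\Delta^k=-\frac\theta6(2/3)^{\ell-k}$ on every chain. Then $0<y^\ell-y_j<\theta/2$, and all entries of $y^+$ lie in $[-1/2,3/2]$. We check that every component of $\mathcal F(y^+)$ is negative.
\begin{itemize}
\item For $k<\ell$, the component equals $\Delta^k/2$.
\item Every chain has $I\ge-\theta/8$, so the component of $y^\ell$ is at most $-\theta/3+\theta/8$.
\item At a maximizer, both outputs vanish. At a minimizer, both are non-positive and one is at most $-\theta/16$. At a coin, their sum is at most $-\theta^2/16$. At a sink, $b_i=-\theta$. So $b_i+\sum I\le-\theta^2/16$ in all cases. At most $2n$ chains start at $i$, and they add at most $n\theta(2/3)^\ell\le\theta^2/32$.
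\end{itemize}
Hence $\mathcal F(y^+)\le-\eta_0\1$ with $\eta_0=\frac\theta8(2/3)^\ell$. Using $v^-$ and the opposite differences, we obtain $y^-$ with $\mathcal F(y^-)\ge\eta_0\1$ in the same way.

Let $\operatorname{ex}(z)=z-\proj{[-2,2]}{z}$, applied entrywise, and let $\tilde{\mathcal F}(y)=\mathcal F(y)-a_0\operatorname{ex}(y)$ for any $a_0\ge0$. Each component of $\tilde{\mathcal F}$ is a non-decreasing function of the differences between the other variables and its own, plus a non-increasing function of its own variable. Suppose that $y-y^+$ has a positive maximal entry. In that component, $\tilde{\mathcal F}(y)\le\tilde{\mathcal F}(y^+)\le-\eta_0$. The same argument applies to $y^-$, so
\begin{equation}\label{eq:comparison}
\|\tilde{\mathcal F}(y)\|_\infty<\eta_0\quad\Longrightarrow\quad y^-\le y\le y^+ .
\end{equation}
It remains to build a game whose approximate equilibria yield such a vector $y$.

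\textbf{Part 2 - Clusters with prescribed rules:}
Every slot has the price $c_t(z)=s_tz^d/d$. Cluster $h$ chooses a scalar $\xi_h$ in an interval $J_h\subseteq[-B,B]$ that contains $0$, and buys
\begin{equation*}
p^h_t=\vartheta^h_t+\delta\big(B|u^h_t|+u^h_t\xi_h\big).
\end{equation*}
Here $u^h$ has one non-zero entry, or two of opposite sign, so Assumption~\ref{as:network} holds. We take $\vartheta^h_t\ge0$ as the lower bound of $p^h_t$. These shares are zero unless stated otherwise, and one cluster with fixed purchases completes their sum to $1$ in each slot. Put
\begin{equation}\label{eq:ydef}
y_t=s_t\sum_hu^h_t\xi_h .
\end{equation}
Let $\lambda^{h,0}$ be the vector of marginal prices at $\xi=0$. Given an offset $o_h$ and a gain $K_h>0$ with $k_h=1/K_h-\sum_ts_t(u^h_t)^2\ge0$, cluster $h$ receives the operating cost
\begin{equation*}
-\delta\,\xi_h\,(u^h)^\top\lambda^{h,0}+\delta^2\big(\tfrac12k_h\xi_h^2-o_h\xi_h/K_h\big).
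\end{equation*}
Below, the number of clusters and the bit length of all data other than $\delta$ are polynomial in $n$. The notation $O(\cdot)$ hides factors of size at most $2^{\operatorname{poly}(n)}$ that do not depend on $\delta$. By Taylor expansion, $\delta^{-2}\partial F^h/\partial\xi_h=M_h(\xi)+O(\delta)$, where
\begin{equation*}
M_h(\xi)=\frac{\xi_h-o_h}{K_h}+\sum_tu^h_t\big(1+(d-1)\vartheta^h_t\big)y_t .
\end{equation*}
Take $\varepsilon=\delta^4$. At an $\varepsilon$-Nash equilibrium, a projected gradient step lowers $\delta^{-2}F^h$ by at most $\delta^2$. The second derivative of this function is $O(1)$, so its projected gradient is $O(\delta)$. This gives the rule
\begin{equation}\label{eq:rule}
\xi_h=\operatorname{proj}_{J_h}\Big[o_h-K_h\sum_tu^h_t\big(1+(d-1)\vartheta^h_t\big)y_t\Big]+O(\delta).
\end{equation}
Unless stated otherwise, $o_h=0$ and $J_h=[-B,B]$. Part 4 shows that the bounds $\pm B$ are inactive. In Part 3, equalities hold up to $O(\delta)$.

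\textbf{Part 3 - The network:}
Each variable of Part 1 corresponds to a slot with $s_t=\sigma$, which we call a hub. Each hub has $n_0$ private slots with $s_t=1$, which we call leaves. Fix a rational $r\in(1,\rho]$ with $(r-1)(d-r)>1$.

Consider a leaf, and let $y$ and $z$ be the values \eqref{eq:ydef} of its hub and of the leaf itself. The leaf has one large cluster with $u=re_{\text{hub}}-e_{\text{leaf}}$, share $1$ in the leaf and gain $K<1$. It also has $2m$ small clusters with $u=e_{\text{leaf}}-e_{\text{hub}}$ and gain $1/2$. By \eqref{eq:rule} and \eqref{eq:ydef}, the action $\xi\in J$ of the large cluster satisfies
\begin{equation*}
\xi=\proj{J}{K(dz-ry)},\qquad z=m(y-z)-\xi .
\end{equation*}
Put $m'=m/(m+1)$ and
\begin{equation*}
a=\frac{K(dm'-r)}{1+Kd/(m+1)},\qquad a_1=(r-m')a-m' .
\end{equation*}
As $m\to\infty$ and $K\to1$, we have $a\to d-r$ and $a_1\to(r-1)(d-r)-1$. Fix $m$ and a rational $K$ such that $a,a_1>0$, and let $J=[-2a,2a]$. Eliminating $z$ leaves an equation in $\xi$ that increases with slope at least $1$. Its solution is $\xi=a(y-\operatorname{ex}(y))$. The clusters of the leaf therefore contribute
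\begin{equation*}
r\xi-m(y-z)=a_1y-(r-m')\,a\operatorname{ex}(y)
\end{equation*}
to the sum $\sum_hu^h_t\xi_h$ of the hub.

Fix a rational $\sigma>0$ with $\sigma\le1/4$, $\sigma r^2\le1/K-1$ and $1/\sigma\ge a_1+2$. These bounds ensure $k_h\ge0$ for all clusters. Let $n_0$ be the least integer with $n_0a_1>1/\sigma+1$. Each hub $t$ also has a generator cluster with $u=e_t$, an offset $o_t$ and the gain $n_0a_1-1/\sigma-l_t\in(0,a_1+2]$, where $l_t\in\{-1,0,1\}$. With $a_0=n_0(r-m')a$, identity \eqref{eq:ydef} at hub $t$ becomes
\begin{equation}\label{eq:hub}
l_ty_t+o_t-a_0\operatorname{ex}(y_t)+\sum_{h\text{ joins two hubs}}u^h_t\xi_h=0 .
\end{equation}

The hubs of a chain from $j$ to $i$ are joined by lossless clusters. In the following list, $e^k$ is the unit vector of the hub of $y^k$.
\begin{itemize}
\item The first has $u=e^1-e^0$ and gain $2$. Its action is $2\Delta^1$.
\item For $2\le k\le\ell$, a cluster has $u=e^k-e^{k-1}$, gain $1$ and share $1/(d-1)$ in hub $k-1$. Its action is $2y^{k-1}-y^k$, which equals both $2\Delta^k+y^k$ and $\Delta^k+y^{k-1}$.
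\item The last has $u=e_i-e^\ell$. It has gain $1/8$ and interval $[0,B]$ at a maximizer, gain $1/8$ and interval $[-B,0]$ at a minimizer, and gain $\theta/16$ at a coin. Its action is $I$.
\end{itemize}
Set $l_t=1$ at the first hub of each chain, $l_t=-1$ at the last hub of each chain and at the sinks, and $l_t=0$ elsewhere. Set $o_t$ equal to the payoff at a sink, to $b_i$ at any other vertex $i$, and to $0$ on the chains. Then \eqref{eq:hub} reads $\tilde{\mathcal F}(y)=O(\delta)$.

All arcs between hubs have rate $1$. A leaf is adjacent to one hub only, with rates $r$ and $1$ towards it and rates $1/r$ and $1$ from it. Hence the mismatch and $\bar g$ are at most $r$.

\textbf{Part 4 - Choice of $B$ and $\delta$:}
Let $\mathcal O$ be the set of all clusters with an action, except the large ones. Since $0\in J_h$, rule \eqref{eq:rule} implies $\xi_hM_h(\xi)\le O(\delta)$. We regard $\sum_{h\in\mathcal O}\xi_hM_h(\xi)$ as a polynomial in $\xi_{\mathcal O}=(\xi_h)_{h\in\mathcal O}$.

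Its linear coefficients come from the offsets and from the large clusters. They are bounded by a constant that depends only on $d$ and $\rho$. In each slot $t$, at most one cluster $h'\in\mathcal O$ has a non-zero share, and then $(d-1)\vartheta^{h'}_t=1$. With $z_h=u^h_t\xi_h$ and $S=\sum_{h\in\mathcal O}z_h$, the slot contributes to the quadratic part at least
\begin{equation*}
s_t\Big(\sum_{h\in\mathcal O}z_h^2+S^2+z_{h'}S\Big)\ge\frac34\,s_t\sum_{h\in\mathcal O}z_h^2 ,
\end{equation*}
where $z_{h'}=0$ if there is no such cluster. So the quadratic part is at least $\frac34\sigma\|\xi_{\mathcal O}\|^2$. For small $\delta$, it follows that $\|\xi_{\mathcal O}\|\le C_2\sqrt{|\mathcal O|}$, where $C_2$ does not depend on $B$. Choose an integer $B\ge\max\{2a,\,C_2\sqrt{|\mathcal O|}+1\}$. Then the bounds $\pm B$ are inactive in \eqref{eq:rule}.

Finally, choose $\delta=2^{-\operatorname{poly}(n)}$ so small that the preceding estimates hold and $\|\tilde{\mathcal F}(y)\|_\infty<\eta_0$. The game and $\varepsilon=\delta^4$ have polynomial bit length. From any $\varepsilon$-Nash equilibrium we compute $y$ by \eqref{eq:ydef}. By \eqref{eq:comparison}, $v^-_i\le y_i\le v^+_i$ at every vertex, which decides the value problem.
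\end{IEEEproof}

\end{document}
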